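# THE PRICE OF PRIVACY WHEN THE LOSS IS CHOSEN AFTER TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional quantile function lets users choose a piecewise-linear cost after training. We ask what differential privacy costs when they may choose the whole loss. Responses and decisions are bounded scalars, and losses are Lipschitz in both arguments and convex in the decision. For $1/n\le\mu\le1$, we construct one release with $\mu$-Gaussian differential privacy that serves every such loss of the residual. Its expected excess risk, uniformly over these losses, is $O(\log^2n\sqrt{D/(n\mu)})$, where $D$ measures the complexity of the benchmark class. For linear benchmarks with Euclidean-bounded features and coefficients, $D$ is an absolute constant, and in dimension at least $n\mu$ the rate is optimal up to logarithms even for one known loss.

Without the residual structure, privacy can have a polynomial price. We index losses by an ordering constant $\kappa\in[1,\infty]$, which equals one for residual losses. For $\ell_1$-bounded linear benchmarks with $n^3$ bounded features, fixed $\varepsilon$, and $\delta=n^{-2}$, the minimax uniform excess risk over all private releases is $\min\{\sqrt{\kappa/n},n^{-1/3}\}$ up to logarithms. The nonprivate rate is $n^{-1/2}$. Our learner may predict outside the benchmark class and is not computationally efficient.

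## 1 INTRODUCTION

The people who use a prediction model often have costs that its builder does not know. If overprediction and underprediction both have linear costs, the best decision is a conditional quantile. Tiered prices, tolerance bands, and penalties that grow with the size of an error lead to other decisions. Without privacy, each user could refit a model on the training data. Under differential privacy (DP), every refit spends more of a fixed budget, so one release should serve them all.

Anonymous (2026) studies this problem for quantile levels. That work reduces noise by sharing an input effect across levels and by observing that the gradients of ordered quantiles follow threshold patterns. Its bounds retain an approximation cost when quantile spacing depends on the input, and they concern a one-parameter family of losses. We study the question behind it: how much freedom can be left to later users before privacy changes the statistical rate?

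We show that the answer depends on how the gradient of the loss is ordered. A loss is $\kappa$-ordered if any change of size $r$ in the response can be offset, in the gradient, by moving the decision a distance $\kappa r$. Every convex function of the residual has $\kappa=1$. For this infinite-dimensional family, one private release attains the dimension-free rate of a single known loss, up to logarithms (Theorem 4 and Proposition 5). The guarantee needs bounded responses, Lipschitz losses, and a benchmark of bounded complexity. It needs no shared spacing, symmetry, density, or correct model.

We also prove a lower bound that applies to every private release, whatever its form (Theorem 6). For high-dimensional $\ell_1$-bounded linear benchmarks at a fixed privacy budget, the two bounds match up to logarithms for every $\kappa$ (Table 1).

**Table 1:** Minimax uniform excess risk, up to logarithms, for $\ell_1$-bounded linear benchmarks with $n^3$ bounded features, fixed $\varepsilon$, and $\delta=n^{-2}$. All losses are Lipschitz in both arguments and convex in the decision.

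| Losses served by one release | Without privacy | With privacy |
|---|---|---|
| Absolute loss alone | $n^{-1/2}$ | $n^{-1/2}$ |
| All losses of the residual | $n^{-1/2}$ | $n^{-1/2}$ |
| All $\kappa$-ordered losses | $n^{-1/2}$ | $\min\{\sqrt{\kappa/n},\,n^{-1/3}\}$ |
| All losses | $n^{-1/2}$ | $n^{-1/3}$ |

## 2 ORDERED LOSSES AND BENCHMARK CLASSES

We observe $n\ge2$ independent records $(x_t,y_t)$ from a distribution $P$ on $\mathcal X\times[-1,1]$. A loss $\ell(a,y)$ is the cost of a decision $a\in[-1,1]$ when the response is $y$. Throughout, losses are convex in $a$ and 1-Lipschitz in each argument. Write $\mathcal L_\infty$ for the set of all such losses.

**Ordered scores.** A score of $\ell$ is a choice of subgradient $g(a,y)\in\partial_a\ell(a,y)$ for $a\in(-1,1)$. For $1\le\kappa<\infty$, let $\mathcal L_\kappa$ contain the losses with a score satisfying

$$g(a,y)\le g(a',y')\qquad\text{whenever}\qquad a'-a\ge\kappa|y'-y|.\tag{1}$$

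If $\ell(a,y)=\varphi(y-a)$ with $\varphi$ convex, then (1) holds with $\kappa=1$. After rescaling, $\mathcal L_1$ thus includes the pinball, Huber, squared, expectile, and tolerance-band losses, and all convex overage and shortage costs. A smooth loss satisfies (1) if $|\partial_a\partial_y\ell|\le\kappa\,\partial_a^2\ell$.

**Uniform excess risk.** Let $\mathcal H$ be a benchmark class of functions from $\mathcal X$ to $[-1,1]$, and put $\mathcal R_\ell(h)=\mathbb E\,\ell(h(X),Y)$. A release is any object from which a rule $\widehat a_\ell:\mathcal X\to[-1,1]$ can be computed for each loss without further access to the data. We evaluate it by

$$\mathcal E_\kappa=\sup_{\ell\in\mathcal L_\kappa}\Big\{\mathcal R_\ell(\widehat a_\ell)-\inf_{h\in\mathcal H}\mathcal R_\ell(h)\Big\}.\tag{2}$$

Each loss is compared with its own best benchmark. Bounds on $\mathbb E\,\mathcal E_\kappa$ also cover losses chosen after inspecting the release.

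**Public complexity.** We use a scale-sensitive form of the probabilistic representations of Beimel et al. (2019). The class $\mathcal H$ has public complexity at most $D\ge1$ if, for each $r\in(0,1]$, there is a public distribution $\nu_r$ on functions $v:\mathcal X\to[-1,1]$ such that

$$\nu_r\big\{v:\ P_X(|v-h|>r)\le1/4\big\}\ge e^{-D/r^2}\tag{3}$$

for every $h\in\mathcal H$ and every input distribution $P_X$.

**Proposition 1** (Benchmark classes)**.** *Condition (3) holds in each of the following cases.*

*(a) For every $r\in(0,1]$, $\mathcal H$ has a uniform $r$-cover of size at most $e^{D/r^2}$.*

*(b) $\mathcal H=\{x\mapsto\beta^\top x:\|\beta\|_2\le1\}$ on $\{x\in\mathbb R^p:\|x\|_2\le1\}$, with $D=10$ for every $p$.*

*(c) $\mathcal H=\{x\mapsto\beta^\top x:\|\beta\|_1\le1\}$ on $[-1,1]^p$, with $D=5\log(2p+1)$.*

*(d) For every $r\in(0,1]$, some $(1,0)$-DP algorithm uses at most $(D-1)/r^2$ noiseless examples $(X,h(X))$ and, for every $h\in\mathcal H$ and $P_X$, returns $v$ with $P_X(|v-h|>r)\le1/4$ with probability at least $1/2$.*

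## 3 PRIVATE LEARNING OF CONDITIONAL DISTRIBUTIONS

Datasets are neighbors if one is obtained from the other by replacing a record. Our learner satisfies $\mu$-Gaussian differential privacy (GDP; Dong et al., 2022), with $0<\mu\le1$. It releases conditional distributions $F_1,\dots,F_n$, which we call forecasts. A user computes a best decision under each forecast and averages these decisions. Write $L=\log(2n)$.

### 3.1 Correcting forecasts with sampled tests

Suppose for now that responses lie in a finite set $\mathcal Y$ with $|\mathcal Y|\le2n$. A *test* is a function $\psi(x,f,y)$, where $f$ is a distribution on $\mathcal Y$, such that $\sum_yf(y)\psi(x,f,y)=0$. A positive mean under $P$ reveals an error in the forecast.

Tests come in $J\le L$ levels. Level $j$ has a public distribution $\Pi_j$ on tests with $|\psi|\le b_j$. Given $V\ge\sum_jb_j^2$, set

$$\alpha=\sqrt{\frac{LV}{n\mu}},\qquad w_j=\frac{\mu b_j^2}{V},\qquad\gamma_j=\frac{\alpha}{b_j^2},\qquad\eta_j=\frac{\mu\alpha}{12Lb_j^2}.\tag{4}$$

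**Schedule.** Independently of the data, draw i.i.d. indices $j_1,\dots,j_n\in\{0,\dots,J\}$ with $\mathbb P(j_t=j)=w_j$ for $j\ge1$. If some level $j\ge1$ occurs more than $2nw_j$ times, return uniform forecasts and stop.

**Private updates.** Start with the uniform forecast $F_1$, and define

$$M_t(\psi)=\sum_{s<t}\psi\big(x_s,F_s(\cdot\mid x_s),y_s\big),\qquad\pi_{j,t}(d\psi)\propto e^{\eta_jM_t(\psi)}\,\Pi_j(d\psi).\tag{5}$$

If $j_t=0$, put $F_{t+1}=F_t$. If $j_t=j\ge1$, draw $\psi_t\sim\pi_{j,t}$ and update, at every input,

$$F_{t+1}(y\mid x)\propto F_t(y\mid x)\exp\big\{\gamma_j\psi_t\big(x,F_t(\cdot\mid x),y\big)\big\}.\tag{6}$$

The release consists of the schedule and the sampled tests. Levels with small amplitude are sampled rarely and receive large steps, so every level has the same privacy cost.

Call a set $G$ of tests *heavy at level $j$* if $\Pi_j(G)\ge e^{-V/b_j^2}$. Define

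$$\Delta(\psi)=\frac1n\sum_{t=1}^n\int\psi\big(x,F_t(\cdot\mid x),y\big)\,dP(x,y),\qquad\Delta_j(G)=\int\Delta(\psi)\,\Pi_j(d\psi\mid G).$$

**Proposition 2** (Private forecasting)**.** *If $b_j\ge2\alpha$ for all $j$, the release is $\mu$-GDP. Moreover, there is a random variable $Z$ with $\mathbb EZ\le28L\alpha$ such that $\sum_j\Delta_j(G_j)\le Z$ simultaneously for all heavy sets $G_1,\dots,G_J$.*

### 3.2 Tests from ordered scores

**Rounding.** Put $m=n$ if $\kappa\le(n\mu)^{1/3}$, and $m=\lceil(n\mu)^{1/3}\rceil$ otherwise. Round responses to the nearest point of $\mathcal Y=\{-1+2i/m:0\le i\le m\}$, and let $\kappa_m=\min\{\kappa,m\}$. For each $\ell\in\mathcal L_\kappa$, fix a score $g$, satisfying (1) if $\kappa$ is finite. Define $\bar g=\lfloor ng\rfloor/n$, extended by $-1$ for $a\le-1$ and by $1$ for $a\ge1$.

**Decisions.** For a function $g$ that is nondecreasing in $a$ and has this extension, let

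$$a_g(f)=\inf\Big\{a:\sum_yf(y)g(a,y)\ge0\Big\}\in[-1,1].$$

The rule for the loss $\ell$ is

$$\widehat a_\ell(x)=\frac1n\sum_{t=1}^na_{\bar g}\big(F_t(\cdot\mid x)\big).\tag{7}$$

We compare a decision with a function $v$ through

$$\Lambda_{g,v}(x,f,y)=\int_{v(x)}^{a_g(f)}g(a,y)\,da.$$

The mean score under $f$ is negative below $a_g(f)$ and nonnegative above it. Hence

$$|\Lambda_{g,v}|\le2,\qquad\sum_yf(y)\Lambda_{g,v}(x,f,y)\le0.\tag{8}$$

**Coarsening.** Let $r_j=2^{-j}$ for $j\ge1$. Partition $[-1,1]$ into at most $2\kappa_m/r_j+1$ intervals of length at most $r_j/\kappa_m$. For $y\in\mathcal Y$, let $[y]_j$ be the smallest point of $\mathcal Y$ in the same interval. Put

$$g_j(a,y)=\bar g\big(r_j\lfloor a/r_j\rfloor,[y]_j\big),$$

and let $\mathcal G_j$ be the set of functions $g_j$ obtained as $\ell$ ranges over $\mathcal L_\kappa$.

**Lemma 3** (Coarsening an ordered score)**.** *We have $\log|\mathcal G_j|\le5\kappa_mr_j^{-2}\log(2n+1)$. If $|v(x)-h(x)|\le r_j$, then for every $f$ and $y$,*

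$$\big|\Lambda_{g_j,v}(x,f,y)-\Lambda_{\bar g,h}(x,f,y)\big|\le11r_j.$$

When the expected loss is nearly flat, a small change in the values of a score can move the best decision a long way. We therefore round the values only once, and then coarsen only the arguments. By ordering, this acts like a small translation of the score and moves the decision by at most $2r_j$ under every forecast.

**Test distributions.** Let $k$ be the smallest odd integer with $(\sqrt3/2)^k\le1/n$. Let $\nu_j^*$ be the law of the pointwise median of $k$ independent draws from $\nu_{r_j}$. To sample from $\Pi_j$, independently draw $g,g'$ uniformly from $\mathcal G_j,\mathcal G_{j-1}$ and $v,v'$ from $\nu_j^*,\nu_{j-1}^*$. Then set

$$\xi=\operatorname{clip}_{[-33r_j,\,33r_j]}\big(\Lambda_{g,v}-\Lambda_{g',v'}\big),\qquad\psi(x,f,y)=\xi(x,f,y)-\sum_{y'}f(y')\xi(x,f,y').\tag{9}$$

For $j=1$, omit $\Lambda_{g',v'}$. We identify a test with the parameters that generate it. Take

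$$b_j=66r_j,\qquad V=2\cdot66^2\{5\kappa_m\log(2n+1)+kD\}.\tag{10}$$

If $\alpha>1/2$, the learner returns the zero rule for every loss. Otherwise it runs Section 3.1, with $J$ the largest integer such that $r_J\ge\alpha$.

## 4 STATISTICAL GUARANTEES FOR LOSSES CHOSEN AFTER TRAINING

We first bound the risk of this learner and compare it with learning one loss. We then show that its dependence on $\kappa$ is necessary at a fixed privacy budget. All proofs are in Appendix A.

### 4.1 One release for all ordered losses

**Theorem 4** (Uniform prediction error)**.** *Let $0<\mu\le1$ and $1\le\kappa\le\infty$, and let $\mathcal H$ have public complexity at most $D$. The release of Section 3 is $\mu$-GDP. For every $P$ on $\mathcal X\times[-1,1]$ and an absolute constant $C$,*

$$\mathbb E\,\mathcal E_\kappa\le C\log^2(2n)\left[\sqrt{\frac D{n\mu}}+\min\left\{\sqrt{\frac\kappa{n\mu}},\ (n\mu)^{-1/3}\right\}\right].\tag{11}$$

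For the pinball loss at level $\tau$, Equation (7) averages the $\lceil n\tau\rceil/n$ quantiles of the forecasts. The resulting curve is nondecreasing in $\tau$, and its spacing may vary with the input. The same release serves every other convex Lipschitz loss of the residual. By Proposition 1(d), the theorem also turns any pure-DP learner for noiseless data with $O(r^{-2})$ sample size into a guarantee for all these losses under arbitrary bounded responses.

The next bound adapts a known construction (Song et al., 2021; Arora et al., 2022) to population risk and unrestricted rules.

**Proposition 5** (One known loss)**.** *Consider the class in Proposition 1(b), with $p\ge\lceil n\mu\rceil$. For every $\mu$-GDP learner, some distribution makes its expected excess absolute loss at least $1/(2\sqrt{\lceil n\mu\rceil})$.*

For this class and $1/n\le\mu\le1$, learning all of $\mathcal L_1$ and learning the absolute loss alone therefore have the same minimax rate $(n\mu)^{-1/2}$, up to logarithms.

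### 4.2 The price of privacy without ordering

**Theorem 6** (Lower bound for every private release)**.** *Let $n\ge8$, $1\le\kappa\le\infty$, and $\delta\le1/(100n)$. Consider the class in Proposition 1(c), with $p\ge(100ne^\varepsilon)^2$. For every $(\varepsilon,\delta)$-DP release and every way of computing rules from it, some distribution satisfies*

$$\mathbb E\,\mathcal E_\kappa\ge2^{-16}\min\big\{\sqrt{\kappa/n},\ n^{-1/3}\big\}.\tag{12}$$

The proof divides the population into types and gives the user a pattern of small costs across them. In one situation, a feature predicts this pattern, so the user must follow the pattern to match the benchmark. In another, the pattern is opposed by a response bias too weak to estimate type by type, so following it is harmful. A user holding the data can search the features and tell these situations apart. A private release reveals too little about a typical feature to allow this.

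**Corollary 7** (Minimax price of privacy)**.** *Fix $\varepsilon>0$, let $\delta=n^{-2}$, and consider the class in Proposition 1(c) with $p=n^3$. For large $n$, uniformly over $1\le\kappa\le\infty$ and up to factors polylogarithmic in $n$, the minimax value of $\mathbb E\,\mathcal E_\kappa$ is $\min\{\sqrt{\kappa/n},n^{-1/3}\}$ over $(\varepsilon,\delta)$-DP releases and $n^{-1/2}$ over unrestricted releases.*

In this setting, privacy multiplies the risk by $\min\{\sqrt\kappa,n^{1/6}\}$, up to logarithms.

## 5 RELATED WORK

Private learning with one convex loss is well understood for linear predictors (Song et al., 2021; Arora et al., 2022). Chen & Chua (2023) treat the quantile loss, and Anonymous (2026) treats a band of levels in a shared model. The ordered gradients of the latter work motivated condition (1). Private multiplicative weights solves many convex problems on one dataset (Ullman, 2015; Feldman et al., 2017; Ghazi et al., 2024). Those methods return members of the benchmark class, but their bounds depend on the size of the sensitive data domain and on the number of losses. Bun et al. (2016) prove lower bounds for privately learning many concepts, each with its own label. Our lower bound uses one scalar response.

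A predictor that serves many losses is an omnipredictor (Gopalan et al., 2022). Without privacy, square-root rates are known for binary responses (Okoroafor et al., 2025) and for losses that elicit a fixed set of quantiles (Kim et al., 2026). Gopalan et al. (2024) and Lu et al. (2025) study real responses. For Lipschitz losses convex in the response, which include convex residual losses, Lu et al. reach error $u$ against a finite benchmark with $\widetilde O(u^{-17/3})$ samples. On residual losses, Theorem 4 needs $\widetilde O(u^{-2})$ samples at constant $\mu$, although it gives up their running-time guarantee.

Several of our tools come from earlier work. Comparing real and forecast losses is loss outcome indistinguishability (Gopalan et al., 2023), and playing a forecaster against tests follows Haghtalab et al. (2023). Sampling from exponential weights is the exponential mechanism (McSherry & Talwar, 2007), used in this way by Gaboardi et al. (2014). Błasiok et al. (2019) apply chaining to private query release. Our median step is boosting (Freund & Schapire, 1997). One step of the lower bound is a fingerprinting argument (Bun et al., 2014) in the score form of Cai et al. (2023).

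## 6 LIMITATIONS AND CONCLUSION

Our results concern sample size. Sampling from (5) may take exponential time, and we report no experiments. The rule (7) averages decisions from several forecasts and need not belong to $\mathcal H$. Decisions and responses are bounded scalars, and the learner is given $\kappa$.

Theorem 6 uses many features and relies on the supremum over losses being inside the expectation. It does not give the same bound for each loss fixed in advance. For large $\kappa$, we have not determined the optimal dependence on small $\mu$ or the rate for Euclidean linear benchmarks.

Within these limits, users can be left free to choose any convex Lipschitz cost of the residual at only a logarithmic loss in the dimension-free rate. For wider families, the ordering constant determines the worst-case price of privacy at a fixed budget.

## A PROOFS OF THE MAIN GUARANTEES

We treat benchmark classes first, then the learner, and finally the lower bounds. Families of functions are assumed jointly measurable in their parameters and arguments. The upper bound dominates (2) by a measurable variable, and the lower bounds use finitely many losses.

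We use Hoeffding's lemma in the following form: if $U$ lies in an interval of length $2b$, then $\log\mathbb Ee^{sU}\le s\,\mathbb EU+s^2b^2/2$. The standard normal CDF is $\Phi$.

### A.1 Benchmark classes

*Proof of Proposition 1.* Clipping a function to $[-1,1]$ cannot move it away from $h$, so we clip where necessary.

(a) Take $\nu_r$ uniform on the cover.

(b) Let $v(x)=u^\top x$ with $u\sim N(0,r^2I/8)$. For $h(x)=\beta^\top x$, let $G$ be the set of $u$ for which the event in (3) holds. Under $Q=N(\beta,r^2I/8)$, Chebyshev's inequality bounds the mean of $P_X(|v-h|>r)$ by $1/8$. Thus $Q(G)\ge1/2$. The likelihood ratio $dQ/d\nu_r$ has second moment $e^{8\|\beta\|_2^2/r^2}$ under $\nu_r$. Cauchy–Schwarz gives
$$\nu_r(G)\ge Q(G)^2e^{-8/r^2}\ge e^{-10/r^2}.$$

(c) Each $h$ is the mean of a random element of $\{0,\pm x_1,\dots,\pm x_p\}$. An average of $s=\lceil4/r^2\rceil\le5/r^2$ independent copies has expected squared $L^2(P_X)$ error at most $r^2/4$. Some such average therefore satisfies the event in (3). Take $\nu_r$ uniform over the $(2p+1)^s$ tuples.

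(d) Let $\nu_r$ be the output law on one fixed dataset. Group privacy gives the event in (3) probability at least $\frac12e^{-(D-1)/r^2}\ge e^{-D/r^2}$. □

**Lemma 8** (Medians)**.** *For every $h\in\mathcal H$ and $P_X$, the set $\mathcal V_j=\{v:P_X(|v-h|>r_j)\le1/n\}$ satisfies $\nu_j^*(\mathcal V_j)\ge e^{-kD/r_j^2}$.*

*Proof.* Draw $u_1,\dots,u_k$ from $\nu_{r_j}$ and put $e_i(x)=\mathbf 1\{|u_i(x)-h(x)|>r_j\}$. Let $P_i$ have density proportional to $3^{e_1+\dots+e_{i-1}}$ with respect to $P_X$. Apply (3) to $P_i$, conditionally on the earlier draws. With probability at least $e^{-kD/r_j^2}$, we have $P_i(e_i=1)\le1/4$ for every $i$.

On this event, $\int3^{e_1+\dots+e_k}\,dP_X\le(3/2)^k$. The median is farther than $r_j$ from $h(x)$ only if $\sum_ie_i(x)>k/2$. By Markov's inequality, such inputs have probability at most $(3/2)^k3^{-k/2}\le1/n$. □

### A.2 Privacy of the forecasts

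An $\epsilon$-DP mechanism with $\epsilon\le1/2$ is $2\epsilon$-GDP. To see this, recall that its trade-off function is at least the piecewise-linear function through $(0,1)$, $(c,c)$, and $(1,0)$, where $c=1/(1+e^\epsilon)$ (Dong et al., 2022). The Gaussian trade-off function with parameter $2\epsilon$ is convex and decreasing, with the same endpoints. Its fixed point is $\Phi(-\epsilon)\le1/2-\epsilon/4\le c$, so it lies below that function.

Fix a schedule that passes the check in Section 3.1. Conditional on the earlier sampled tests, the forecasts appearing in $M_t$ are fixed. Replacing a record changes at most one summand of $M_t(\psi)$, by at most $2b_j$. Including the change in the normalizing constant, a draw from $\pi_{j,t}$ is $\epsilon_j$-DP, where

$$\epsilon_j=4\eta_jb_j=\frac{\mu\alpha}{3Lb_j}\le\frac16.$$

There are at most $2nw_j=2Lb_j^2/\alpha^2$ draws at level $j$. Squared GDP parameters add under adaptive composition (Dong et al., 2022), and their sum is at most

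$$\sum_{j=1}^J\frac{2Lb_j^2}{\alpha^2}(2\epsilon_j)^2=\frac{8J}{9L}\mu^2\le\mu^2.$$

The schedule is independent of the data, and a rejected schedule uses no data. This proves the privacy claim of Proposition 2.

### A.3 Accuracy of the forecasts

First run the algorithm without the schedule check. Define

$$A_j=\frac1n\sum_{t=1}^n\int\psi\big(x_t,F_t(\cdot\mid x_t),y_t\big)\,\pi_{j,t}(d\psi).$$

**Sampled tests have small means.** By Hoeffding's lemma, the normalizing constant in (6) is at most $e^{\gamma_j^2b_j^2/2}$. Since $F_1(y\mid x)\ge e^{-L}$ and $F_{n+1}(y\mid x)\le1$, every pair $(x,y)$ satisfies

$$\sum_{t:\,j_t\ge1}\Big\{\gamma_{j_t}\psi_t\big(x,F_t(\cdot\mid x),y\big)-\tfrac12\gamma_{j_t}^2b_{j_t}^2\Big\}\le L.$$

Integrate against $P$ and take expectations. Both $j_t$ and the record $(x_t,y_t)$ are independent of $(F_t,\pi_{1,t},\dots,\pi_{J,t})$. Therefore

$$n\sum_jw_j\gamma_j\big(\mathbb EA_j-\tfrac12\gamma_jb_j^2\big)\le L.$$

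By (4), $nw_j\gamma_j=L/\alpha$ and $\gamma_jb_j^2=\alpha$ for every $j$. It follows that

$$\sum_j\mathbb EA_j\le\alpha+J\alpha/2.\tag{13}$$

**From sampled tests to heavy sets.** Write $M=M_{n+1}$. For a set $G$ that is heavy at level $j$, Jensen's inequality and Cauchy–Schwarz give

$$e^{\eta_jn\Delta_j(G)/2}\le e^{V/b_j^2}\int e^{\eta_jn\Delta/2}\,d\Pi_j\le e^{V/b_j^2}\Big(\int e^{\eta_jM}d\Pi_j\Big)^{1/2}\Big(\int e^{\eta_j(n\Delta-M)}d\Pi_j\Big)^{1/2}.$$

Thus $\Delta_j(G)\le Z_j$, where

$$Z_j=\frac1{\eta_jn}\left\{\frac{2V}{b_j^2}+\log\int e^{\eta_jM}d\Pi_j+\log\int e^{\eta_j(n\Delta-M)}d\Pi_j\right\}$$

does not depend on $G$.

The first logarithm telescopes into $\sum_t\log\int e^{\eta_j\psi(x_t,F_t(\cdot\mid x_t),y_t)}\pi_{j,t}(d\psi)$. By Hoeffding's lemma it is at most $\eta_jnA_j+n\eta_j^2b_j^2/2$.

For fixed $\psi$, the quantity $n\Delta(\psi)-M(\psi)$ is a sum of $n$ martingale differences, each lying conditionally in an interval of length $2b_j$. Jensen's inequality, Fubini's theorem, and Hoeffding's lemma bound the expectation of the second logarithm by $n\eta_j^2b_j^2/2$. Hence

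$$\mathbb EZ_j\le\mathbb EA_j+\frac{2V}{n\eta_jb_j^2}+\eta_jb_j^2=\mathbb EA_j+24\alpha+\frac{\mu\alpha}{12L}.$$

Together with (13), this gives $\mathbb E\sum_jZ_j\le26L\alpha$.

**The schedule check.** Since $nw_j=Lb_j^2/\alpha^2\ge4L$, the Chernoff bound shows that the check fails with probability at most $\sum_je^{-nw_j/3}\le J/n$. Let $Z=\sum_jZ_j$ when it passes and $Z=\sum_jb_j$ otherwise. Then $Z$ bounds $\sum_j\Delta_j(G_j)$ for the actual algorithm.

We always have $Z_j\ge-b_j$, because the set of all tests is heavy. Also, $\sum_jb_j\le\sqrt{JV}$. The check therefore adds at most $2\sqrt{JV}\,J/n\le2L\alpha$ to the expectation. This completes the proof of Proposition 2. □

### A.4 Coarsening an ordered score

*Proof of Lemma 3.* We first check that $\bar g$ satisfies (1) on $\mathbb R\times\mathcal Y$ with constant $\kappa_m$. The inequality is immediate if $a\le-1$ or $a'\ge1$, so suppose $a,a'\in(-1,1)$. If $\kappa_m=\kappa$, it follows because rounding is monotone. If $\kappa_m=m$, distinct grid points have $m|y-y'|\ge2$, so the premise forces $y=y'$. Convexity then gives the inequality.

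The function $g_j$ is determined by the values of $\bar g$ at no more than

$$\frac2{r_j}\Big(\frac{2\kappa_m}{r_j}+1\Big)\le\frac{5\kappa_m}{r_j^2}$$

fixed points. Each value has $2n+1$ possibilities, which bounds $|\mathcal G_j|$.

Coarsening moves $a$ by at most $r_j$ and $y$ by at most $r_j/\kappa_m$. Ordering therefore gives

$$\bar g(a-2r_j,y)\le g_j(a,y)\le\bar g(a+2r_j,y).\tag{14}$$

Averaging (14) under $f$ shows that $|a_{g_j}(f)-a_{\bar g}(f)|\le2r_j$. The value $\bar g(a,y)$ lies between the same two bounds, and $\bar g(\cdot,y)$ increases from $-1$ to $1$. Thus

$$\int_{\mathbb R}|g_j(a,y)-\bar g(a,y)|\,da\le\int_{\mathbb R}\{\bar g(a+2r_j,y)-\bar g(a-2r_j,y)\}\,da=8r_j.$$

Changing the integrand of $\Lambda$ costs at most $8r_j$. Changing its two endpoints costs at most $2r_j+r_j$. □

### A.5 Uniform prediction error

*Proof of Theorem 4.* Since $k=O(L)$, Equations (4) and (10) give

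$$\alpha=O\Big(L\sqrt{(\kappa_m+D)/(n\mu)}\Big).\tag{15}$$

If $\alpha>1/2$, the zero rule uses no data and has excess risk at most $2\le4\alpha$, so (16) below holds. Suppose $\alpha\le1/2$. Then $1\le J\le\log_2\sqrt n\le L$, $b_j\ge2\alpha$, $\sum_jb_j^2\le V$, and $|\mathcal Y|\le2n$. Proposition 2 applies to the rounded responses and gives privacy.

Fix $\ell\in\mathcal L_\kappa$ and $h\in\mathcal H$. Let $g_j$ be the coarsened scores of $\ell$, and let $\mathcal V_j$ be as in Lemma 8. Let $G_j$ consist of the tests in (9) with

$$g=g_j,\qquad g'=g_{j-1},\qquad v\in\mathcal V_j,\qquad v'\in\mathcal V_{j-1},$$

omitting the primed conditions when $j=1$. Lemmas 3 and 8 and Equation (10) show that $G_j$ is heavy.

For the analysis, draw $v_j\sim\nu_j^*(\cdot\mid\mathcal V_j)$ independently. Let $\psi^{(j)}$ be the test with parameters $(g_j,g_{j-1},v_j,v_{j-1})$. Its law is $\Pi_j(\cdot\mid G_j)$. Call $x$ *regular* if $|v_j(x)-h(x)|\le r_j$ for every $j\le J$. The other inputs have probability at most $J/n$.

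At a regular input, no clipping occurs in (9). For $j\ge2$, Lemma 3 bounds the difference by $11r_j+11r_{j-1}=33r_j$, and for $j=1$ we use (8). The tests therefore telescope. Equation (8) and Lemma 3 give

$$\sum_j\psi^{(j)}=\Lambda_{g_J,v_J}-\sum_{y'}f(y')\Lambda_{g_J,v_J}(x,f,y')\ \ge\ \Lambda_{g_J,v_J}\ \ge\ \Lambda_{\bar g,h}-11r_J.$$

At any input, $\Lambda_{\bar g,h}-\sum_j\psi^{(j)}\le2+\sum_jb_j\le68$. Substitute $f=F_t(\cdot\mid x)$ and average over $t$, a fresh rounded observation $(X,\bar Y)$, and the functions $v_j$. Since $r_J<2\alpha$,

$$\frac1n\sum_t\mathbb E_{X,\bar Y}\Lambda_{\bar g,h}\big(X,F_t(\cdot\mid X),\bar Y\big)\le\sum_j\Delta_j(G_j)+22\alpha+\frac{68J}n\le Z+22\alpha+\frac{68J}n.$$

The last expression does not depend on $\ell$ or $h$.

A loss difference is the integral of the score, so

$$\ell(a_{\bar g}(f),y)-\ell(h(x),y)\le\Lambda_{\bar g,h}(x,f,y)+2/n.$$

By convexity, the risk of the averaged rule (7) is at most the average risk of its terms. Rounding the response changes a risk difference by at most $2/m$. Taking the supremum over $\ell$ and $h$, and then expectations, gives

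$$\mathbb E\,\mathcal E_\kappa\le28L\alpha+22\alpha+\frac{68L+2}n+\frac2m.\tag{16}$$

If $\kappa\le(n\mu)^{1/3}$, then $m=n$ and $\kappa_m=\kappa$. Otherwise, $1/m\le(n\mu)^{-1/3}$ and $\kappa_m\le(n\mu)^{1/3}+D$. In both cases, (15) and (16) yield (11). □

### A.6 One known loss

*Proof of Proposition 5.* Put $s=\lceil n\mu\rceil$ and draw $\sigma$ uniformly from $\{\pm1\}^s$. Let $X$ be uniform on the first $s$ coordinate vectors $e_i$, with $Y=\sigma_i/\sqrt s$ when $X=e_i$. A member of the benchmark has zero absolute loss.

Under $\mu$-GDP, replacing one record changes the output law by at most $2\Phi(\mu/2)-1\le\mu/2$ in total variation. Flipping $\sigma_i$ changes $n/s$ records on average, so it changes the output law by at most $1/2$. Every decision satisfies $|a-s^{-1/2}|+|a+s^{-1/2}|\ge2s^{-1/2}$. Averaged over $\sigma_i$, the expected loss at $e_i$ is therefore at least $s^{-1/2}/2$. Averaging over $i$ proves the claim. □

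### A.7 Lower bound for every private release

We prove Theorem 6. For $0\le\zeta\le1/2$, the Kullback–Leibler divergence between random signs with means $\zeta$ and $-\zeta$ is

$$\zeta\log\frac{1+\zeta}{1-\zeta}\le4\zeta^2.\tag{17}$$

**Small $\kappa$.** For $\kappa<4$, let $X$ be the all-ones vector and let $Y$ be a sign with mean $\pm\zeta$, where $\zeta=1/(4\sqrt n)$. The excess absolute loss of a decision $a$ is $\zeta(1\mp a)$. By (17) and Pinsker's inequality, the two sample laws are within $1/2$ in total variation. The average excess risk is thus at least $1/(8\sqrt n)$, which implies (12). This argument does not use privacy.

From now on, let $\kappa\ge4$ and put

$$N=\big\lfloor\min\{\kappa/2,n^{1/3}\}\big\rfloor\ge2,\qquad\zeta=\frac1{64}\sqrt{\frac Nn},\qquad\lambda=\frac\zeta{16}.$$

**Distributions.** Draw $\theta\in[-1/2,1/2]^{p\times N}$ and $B\in\{\pm1\}^N$ uniformly and independently. Each record has an unobserved type $T$, uniform on $\{1,\dots,N\}$. Given $T=j$, its features are independent signs with $\mathbb EX_i=\theta_{ij}$. Independently of these features,

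$$Y=\begin{cases}j/N&\text{with probability }1/2,\\-1/2&\text{with probability }(1+\zeta B_j)/4,\\-1&\text{with probability }(1-\zeta B_j)/4.\end{cases}$$

It suffices to prove (12) on average over $(\theta,B)$.

**Losses.** For $\sigma\in\{\pm1\}^N$, assign slopes to the possible responses:

$$\phi(-1)=-\tfrac18,\qquad\phi(-\tfrac12)=\tfrac18,\qquad\phi(j/N)=\lambda\sigma_j.$$

Let $y',y''$ be adjacent possible responses, named so that $\phi(y')\le\phi(y'')$. For $y=(1-s)y'+sy''$ with $s\in[0,1]$, and for $a\in(-1,1)$, define

$$g(a,y)=\phi(y')+\{\phi(y'')-\phi(y')\}\mathbf 1\{a>1-2s\}.$$

Put $\ell_\sigma(a,y)=\int_0^ag(b,y)\,db$. This loss is convex and 1-Lipschitz in $a$. Between $y'$ and $y''$, its Lipschitz constant in $y$ is at most $2|\phi(y'')-\phi(y')|/|y''-y'|$. This is at most one, because $N^3\le n$ implies $\lambda\le2^{-10}/N$.

For each real $c$, the set $\{(a,y):g(a,y)>c\}$ has the form $\{a>z_c(y)\}$. Here $z_c$ equals $\pm1$ at each possible response and is linear between them. Adjacent responses are at least $1/N$ apart, so $z_c$ is $2N$-Lipschitz. Hence (1) holds with constant $2N\le\kappa$, and $\ell_\sigma\in\mathcal L_\kappa$.

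At each possible response, $\ell_\sigma(a,y)=a\phi(y)$. For fixed $(\theta,B)$, every rule $h$ therefore has risk

$$\mathcal R_{\ell_\sigma}(h)=\frac\lambda2\,\mathbb E\big[h(X)(\sigma_T+2B_T)\big].\tag{18}$$

Let $W$ be the release and $\widehat a_\sigma$ its rule for $\ell_\sigma$. Below, $(T,X)$ is a fresh pair, whose law depends on $\theta$ alone. Define

$$\chi=\mathbb E[\widehat a_U(X)U_T],$$

where $U$ is uniform on $\{\pm1\}^N$ and independent of $(W,T,X)$. We construct two losses that force $\chi$ in opposite directions.

**A pattern opposed by the response bias.** Let $\mathcal S$ consist of $\theta$, the training records, and their types. Given $\mathcal S$, the coordinates of $B$ are independent of each other and of $W$. Put $\bar B_j=\mathbb E[B_j\mid\mathcal S]$.

The quantity $\mathbb E|\bar B_j|$ is the total variation distance between the laws of $\mathcal S$ given $B_j=1$ and given $B_j=-1$. A record has type $j$ and a negative response with probability $1/(2N)$. By (17) and convexity, the divergence between these laws is at most $2n\zeta^2/N$. Pinsker's inequality gives

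$$\mathbb E|\bar B_j|\le\zeta\sqrt{n/N}=\frac1{64}.\tag{19}$$

Conditionally on $\mathcal S$, couple each $-B_j$ with a fair sign $U_j$ so that they differ with probability $|\bar B_j|/2$. Do this independently across $j$ and independently of $W$. Then $U$ is uniform and independent of $(W,T,X)$, and $\mathbb E|U_T+B_T|\le1/64$.

Apply (18) to $\ell_U$ and compare with the zero rule. Since $U_T+2B_T=-U_T+2(U_T+B_T)$,

$$\mathbb E\,\mathcal E_\kappa\ge\frac\lambda2\Big(-\chi-\frac1{32}\Big).\tag{20}$$

**Privacy hides a typical feature.** Fix $B$ and let $Q_\theta$ be the law of $W$. It is a finite mixture of fixed measures, with weights polynomial in $\theta$. Write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure. At a fixed $\theta$, choose functions $|f_{ij}|\le1$ with

$$\|\partial_{\theta_{ij}}Q_\theta\|_1=\int f_{ij}\,d(\partial_{\theta_{ij}}Q_\theta).$$

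Let $T_t$ and $X_{ti}$ be the type and features of training record $t$. Differentiating the likelihood of the records and their types gives

$$\sum_{i,j}\|\partial_{\theta_{ij}}Q_\theta\|_1=\sum_{t=1}^n\mathbb E\,\Gamma_t(W),\qquad\Gamma_t(w)=\sum_{i=1}^pf_{iT_t}(w)\frac{X_{ti}}{1+\theta_{iT_t}X_{ti}}.$$

Given $T_t$, the fractions are independent, have mean zero, and are bounded by two in absolute value. Let $W'$ be the release after record $t$ is replaced by an independent copy. Then $\mathbb E|\Gamma_t(W')|\le2\sqrt p$. Since $|\Gamma_t|\le2p$, privacy gives $\mathbb E|\Gamma_t(W)|\le2e^\varepsilon\sqrt p+2p\delta$. Consequently, at every $\theta$,

$$\frac1p\sum_{i,j}\|\partial_{\theta_{ij}}Q_\theta\|_1\le2n\Big(\frac{e^\varepsilon}{\sqrt p}+\delta\Big)\le\frac1{25}.$$

Draw a feature index $I$ uniformly, and form $\theta'$ by resampling row $I$ of $\theta$ one entry at a time. Resampling entry $(I,j)$ changes $Q$ in norm by at most $\int_{-1/2}^{1/2}\|\partial_{\theta_{Ij}}Q\|_1\,d\theta_{Ij}$. Every intermediate matrix is uniform, and the interval has length one, so this integral has mean $\mathbb E\|\partial_{\theta_{Ij}}Q_\theta\|_1$. Summing over $j$ yields

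$$\mathbb E\|Q_\theta-Q_{\theta'}\|_1\le\frac1{25}.\tag{21}$$

**A pattern predicted by a feature.** Let $\vartheta$ be row $I$ of $\theta$, and put $\sigma_j=\operatorname{sign}(\vartheta_j)$. We claim that

$$\big|\mathbb E[\widehat a_\sigma(X)\sigma_T]-\chi\big|\le\frac1{16}.\tag{22}$$

First generate $W$ from $Q_{\theta'}$ in place of $Q_\theta$. By (21), the expectation changes by at most $1/25$. Now $(\theta',W)$, $\vartheta$, $I$, and $T$ are independent. Condition on $(\theta',W,\vartheta,T)$ and average over $I$. Relative to independent signs with means $\theta'_{iT}$, the law of $X$ has density

$$\frac1p\sum_{i=1}^p\frac{1+\vartheta_TX_i}{1+\theta'_{iT}X_i}.$$

Under that reference law, the summands are independent, have mean one, and differ from one by at most two. Replacing the law of $X$ by the reference law thus changes the expectation by at most $2/\sqrt p\le1/50$. After both replacements, $(W,T,X)$ has its original joint law, and $\sigma$ is uniform and independent of it. The expectation is then $\chi$, which proves (22).

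Return to the original experiment. Conditioning on $(\mathcal S,W,I,T,X)$ and using (19) gives $|\mathbb E[\widehat a_\sigma(X)B_T]|\le1/64$. By (18), the benchmark $h(x)=-x_I$ has mean risk

$$-\frac\lambda2\,\mathbb E|\theta_{IT}|=-\frac\lambda2\cdot\frac14.$$

Combining these facts with (22),

$$\mathbb E\,\mathcal E_\kappa\ge\frac\lambda2\Big(\chi-\frac1{16}-\frac1{32}+\frac14\Big).\tag{23}$$

Averaging (20) and (23) removes $\chi$ and gives

$$\mathbb E\,\mathcal E_\kappa\ge\frac\lambda{32}=2^{-15}\sqrt{N/n}.$$

Since $N\ge\frac14\min\{\kappa,n^{1/3}\}$, Equation (12) follows. □

### A.8 The minimax price of privacy

*Proof of Corollary 7.* For large $n$, the choices $p=n^3$ and $\delta=n^{-2}$ satisfy the conditions of Theorem 6. This gives the private lower bound.

A $\mu$-GDP mechanism is $(\varepsilon,\Phi(-\varepsilon/\mu+\mu/2))$-DP (Dong et al., 2022). By the Gaussian tail bound, $\mu=\min\{1,\varepsilon\}/\sqrt{8\log(2/\delta)}$ therefore gives $(\varepsilon,\delta)$-DP. Theorem 4, with $D=5\log(2p+1)$, gives the private upper bound.

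Without privacy, release the sample and let each user minimize empirical risk over $\mathcal H$. We may assume $\ell(0,0)=0$. Bounded Lipschitz functions on a square have uniform $r$-covers of log size $O(r^{-2})$ (Kolmogorov & Tikhomirov, 1959). The sampling argument for Proposition 1(c) gives empirical $L^2$ covers of $\mathcal H$ of log size $O(r^{-2}\log p)$. The functions $(x,y)\mapsto\ell(h(x),y)$ therefore have empirical $L^2$ covers of log size $O(r^{-2}\log p)$. Symmetrization and the entropy integral (Dudley, 1967), truncated at $n^{-1/2}$, yield

$$\mathbb E\,\mathcal E_\infty=O\left(\frac1{\sqrt n}+\frac1{\sqrt n}\int_{n^{-1/2}}^2\frac{\sqrt{\log p}}r\,dr\right)=O\left(\frac{\log^{3/2}n}{\sqrt n}\right).$$

The small-$\kappa$ argument in Appendix A.7 uses only the absolute loss and no privacy. It gives the matching nonprivate lower bound for every $\kappa$, as well as the lower bounds in the first two rows of Table 1. □
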